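# Tweedie's Formula and the Invertibility of Score-Driven Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score-driven filter is invertible if it forgets its starting value. Existing guarantees rest on contraction, which in practice means a log-concave density or a limit on the gain. We show that neither is needed when the update is nondecreasing in the prediction. By Tweedie's formula, the update based on the predictive score has this property at every gain, for any observation density with a scalar parameter. Under mild tail and information conditions, we prove that such filters are exponentially invertible for every stable prediction step with nonnegative coefficients. The data need only be stationary and ergodic, have a logarithmic moment, and satisfy a conditional support condition known as finite energy. The result allows misspecification, several lags, and systems of series with separate densities. It also covers implicit updating in location models without log-concavity, and the Student-$t$ location filter whenever its gain does not exceed its persistence. Under moment conditions, the corresponding score-driven models have a unique stationary solution, and maximum likelihood is consistent, up to identification, without an invertibility constraint. Counterexamples show that the support condition cannot be dropped and that the result fails for general likelihoods with five or more parameters.

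*Keywords:* Tweedie's formula; score-driven models; invertibility; monotone recursions; finite energy; maximum likelihood.

*2020 Mathematics Subject Classification:* Primary 62M20; Secondary 62M10, 60G10, 37H12.

*JEL Classification:* C13, C22, C32

## 1 Introduction

A score-driven filter (Creal, Koopman and Lucas, 2013; Harvey, 2013) computes a parameter path recursively from an arbitrary starting value. The filter is invertible if the influence of that value dies out. Otherwise the data do not determine the path, and the usual argument for consistency of maximum likelihood breaks down. This happens in familiar volatility models (Sorokin, 2011).

The standard route to invertibility is the contraction theorem of Bougerol (1993); see Straumann and Mikosch (2006), Wintenberger (2013), and Blasques et al. (2018, 2022). Its verifiable versions limit the gain, often severely when the parameter is persistent. Lange, van Os and van Dijk (2026) remove this limit for implicit updating with log-concave densities. They, and Donker van Heel et al. (2025), also treat other densities under conditions that tie the gain to the curvature. However, some of the densities that motivate score-driven filtering, such as the Student-$t$ location density, are not log-concave.

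We build on an identity in Hansen and Tong (2026a). If a parameter has the predictive law $N(a,P)$, Tweedie's formula writes its posterior mean as a score update, $m=a+P\,\partial_a\log f(y;a)$, where $f$ is the predictive density. Differentiating gives
$$
\partial m/\partial a=V/P,
$$
where $V$ is the posterior variance. Hansen and Tong bound this ratio from above. It is at most one for concave log likelihoods, which supplies the contraction assumed in their Corollary 3. We use the bound from below. A variance is nonnegative, so the update preserves the order of two predictions, whatever the density and the gain. We show that order can take the place of contraction.

We obtain four results. Throughout, the prediction step is linear and stable, with nonnegative coefficients.

First, an order-preserving filter is exponentially invertible if its update obeys a linear growth bound and can move in both directions (Theorem 1). The data are stationary and ergodic, have a logarithmic moment, and have finite energy, meaning that the other observations never rule out a set of values for the current one. No mixing rate or correct specification is needed. Under mild conditions on tails and information, the theorem applies at every gain to the predictive-score update, and to the implicit update in location models.

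Second, we study the model in which an order-preserving score filter generates the data. Under an additional moment condition, it has a unique stationary solution, and this solution has finite energy (Theorem 2). At the true parameter, the filter forgets its starting value at least as fast as the prediction step alone.

Third, under continuity and moment conditions, the likelihood of such a model converges uniformly on compact parameter sets, which need no separate invertibility constraint (Theorem 3).

Fourth, we delimit these results. A theory that covers every data sequence cannot go beyond log-concavity (Proposition 2). The predictive-score filter can also fail to be invertible on its own data when the likelihood couples five or more parameters (Proposition 3).

The use of two opposite blocks of inputs to control a monotone recursion is due to Dubins and Freedman (1966). Bhattacharya and Lee (1988) extended it to partial orders, Díaz and Matias (2018) to Markov inputs, and Foss et al. (2018) to regenerative inputs. The finite-energy condition comes from percolation theory (Newman and Schulman, 1981; Burton and Keane, 1989). What we add is exponential forgetting on an unbounded state space for stationary inputs that have no Markov or regenerative structure, and a proof that score-driven data belong to this class. The formula for $\partial m/\partial a$ goes back to Hatsell and Nolte (1971). Our results complement those of Lange et al. (2026), which need no order structure and no support condition.

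Section 2 introduces monotone updates. Sections 3 to 5 treat invertibility, stationarity, and estimation. Section 6 contains examples and counterexamples, and Section 7 concludes. All longer proofs are in the appendix.

## 2 Tweedie's Formula and Monotone Updating

Observations take values in a standard Borel space $\mathcal Y$ with a $\sigma$-finite measure $\mu$. Inequalities and absolute values of vectors and matrices are entrywise, and $\mathbf 1$ is a vector of ones. All functions are assumed measurable.

### 2.1 The filter

The prediction $a_t\in\mathbb R^d$ and the update $m_t\in\mathbb R^d$ satisfy
$$
a_t=\omega+\sum_{k=1}^qB_km_{t-k},\qquad m_t=U(a_t,y_t).\tag{1}
$$
We always assume that $B_k\ge0$ and that the companion matrix $\mathbf B$ of $B_1,\dots,B_q$ has spectral radius $\rho<1$. For $d=q=1$ this means $0\le B_1<1$. The long-run level of the prediction step is $\bar a=(I-\sum_kB_k)^{-1}\omega$.

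Stack the lags in the state $x_t=(m_{t-1},\dots,m_{t-q})$, and write (1) as $a_t=a(x_t)$ and $x_{t+1}=F(x_t,y_t)$. For $s\le t$, let $\Phi_{s,t}(x)$ be the state at time $t$ when the filter starts from $x$ at time $s$.

### 2.2 Monotone score-driven models

Let $f(y;a)>0$ be a density with respect to $\mu$ that is twice continuously differentiable in a scalar $a$. The score update with gain $P>0$ is
$$
U(a,y)=a+Ps(a,y),\qquad s(a,y)=\partial_a\log f(y;a).
$$
We call $(f,P)$ *monotone* if $\partial_aU\ge0$ everywhere. This bounds the curvature of $\log f$ from below. Log-concavity bounds it from above, and a monotone update can have $\partial_aU$ much larger than one.

**Lemma 1.** *If $(f,P)$ is monotone and $y\sim f(\cdot\,;a)$, then for all $\lambda\in\mathbb R$,*
$$
\mathbb E\,e^{\lambda(U-a)}\le e^{\lambda^2P/2},\qquad \mathbb E\,s=0,\qquad \mathbb E\,\partial_aU+P\,\mathbb E\,s^2\le1 .
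$$

So a monotone update does not expand on average under its own density.

### 2.3 The predictive score

Tweedie's formula produces a monotone model from any observation density and any gain. Let $p(y|\theta)$ be a density with $\theta\in\mathbb R$. For each $y$, suppose that the likelihood is finite, locally integrable, and not almost everywhere zero. The only restriction on its shape concerns the tails.

**Condition T.** *For each $y$ there is $r=r(y)\in[0,\infty)$ such that $p(y|\theta)e^{-r|\theta|}$ is nonincreasing in $\theta$ on $[r,\infty)$ and nondecreasing on $(-\infty,-r]$.*

Condition T holds if the likelihood is log-concave, has a bounded score, or eventually decreases in both tails. It is preserved by finite mixtures and does not require continuity.

**Proposition 1 (The predictive score is monotone).** *Suppose that Condition T holds. For any $P>0$, let $\phi_P$ be the $N(0,P)$ density and let*
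$$
f(y;a)=\int p(y|\theta)\,\phi_P(\theta-a)\,d\theta .
$$
*Then $U(a,y)$ is the posterior mean of $\theta$, and $\partial_aU=V/P$, where $V$ is the posterior variance. In particular, $(f,P)$ is monotone. Moreover,*
$$
|U(a,y)|\le|a|+(1+P)\,r(y)+\sqrt P .\tag{2}
$$

The two identities are in Hansen and Tong (2026a). The resulting filter is their Gaussian-reset recursion with a constant variance, which is a fixed-variance version of the filter of Masreliez (1975).

## 3 Invertibility without Contraction

We state the main result for a general update, which may be discontinuous.

**Assumption 1 (Update).**

1. *$U(a,y)$ is nondecreasing in $a\in\mathbb R^d$ for every $y$.*
2. *$|U(a,y)|\le|a|+c(y)\mathbf 1$ for a finite function $c\ge0$.*
3. *For every $a$, the sets $\{y:U(a,y)\le a\}$ and $\{y:U(a,y)\ge a\}$ have positive $\mu$-measure. For some $\delta>0$, so do $\{y:U(\bar a+\delta\mathbf 1,y)\le\bar a\}$ and $\{y:U(\bar a-\delta\mathbf 1,y)\ge\bar a\}$.*

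**Assumption 2 (Data).** *The process $(y_t)_{t\in\mathbb Z}$ is stationary and ergodic, $\mathbb E\log\{1+c(y_0)\}<\infty$, and*
$$
\Pr(y_0\in C\mid y_t,\ t\ne0)>0\quad\text{a.s., whenever }\mu(C)>0.\tag{3}
$$

Property (3) is finite energy. It asks for no uniform lower bound. It holds whenever the observations are conditionally independent, with positive densities, given a latent process. The latent process can have any dynamics, including long memory and jumps, and the true density can be unrelated to the one used by the filter. Property (3) also holds for stationary Markov chains of finite order with positive transition densities.

**Theorem 1 (Invertibility).** *Under Assumptions 1 and 2, recursion (1) has a stationary and ergodic solution $x_t$ that is a function of $y_{t-1},y_{t-2},\dots$ No other solution is jointly stationary with the data. There is a constant $\gamma>0$ such that, almost surely, for every bounded set $K$,*
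$$
e^{\gamma t}\sup_{x\in K}\|\Phi_{0,t}(x)-x_t\|\to0 .\tag{4}
$$

The proof does not use derivatives. Fix a threshold at time $t$, and suppose that the highest and lowest paths end on opposite sides of it. Reveal the data backward in time. At a positive fraction of dates, the next block of observations has a chance of pushing every path below the long-run level, and a chance of pushing every path above it. One of these two outcomes puts all paths on the same side of the threshold. Integrating over thresholds bounds the distance between the paths.

The conditions on the update are easy to verify. Let $y=(y^1,\dots,y^d)$, let $\mu$ be a product measure, and update coordinate $i$ using $(a^i,y^i)$. The series interact through the matrices $B_k$ and may be dependent in the data.

**Corollary 1.** *Assumption 1 holds if each coordinate uses one of the following updates.*

*(i) A monotone score update that obeys the growth bound in Assumption 1 and has positive Fisher information at $\bar a^i$. Given positive information, this includes the predictive-score update for every density satisfying Condition T and every $P>0$.*

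*(ii) The implicit update with any $P>0$, defined as the largest maximizer of*
$$
\log g(y-\theta)-(\theta-a)^2/(2P).
$$
*Here $g$ is an upper semicontinuous Lebesgue density on $\mathbb R$ that vanishes at infinity, and $g(y-\theta)$ satisfies Condition T.*

*For the predictive-score and implicit updates, $c$ can be taken to be a constant multiple of $1+\max_ir_i(y^i)$.*

In case (ii), the objective can have several local maxima and the update can jump. No Lipschitz argument applies to such a map.

## 4 The Model as a Data-Generating Process

A score-driven model draws $y_t$ from $f(\cdot\,;a_t)$, so the data feed back into their own distribution. Finite energy is then not evident, because changing one observation changes every later prediction. The next result shows that it holds.

Let $f(y;a)=\prod_if_i(y^i;a^i)$, with the score update of $(f_i,P_i)$ in coordinate $i$. Let $Q_x$ be the law of $(y_0,y_1,\dots)$ when $x_0=x$.

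**Theorem 2 (Stationarity and finite energy).** *Suppose that each $(f_i,P_i)$ is monotone, has positive Fisher information at $\bar a^i$, and satisfies $|U_i(a,y)|\le|a|+c_i(y)$. Suppose also that, for some $\eta>0$ and $C<\infty$ and all $a$,*
$$
\int c_i(y)^\eta f_i(y;a)\,\mu_i(dy)\le Ce^{C|a|}.\tag{5}
$$
*Then:*

*(i) The laws $Q_x$ are mutually absolutely continuous, and $x\mapsto Q_x$ is Lipschitz in total variation.*

*(ii) The model has exactly one stationary law. It is ergodic, $a_t$ has sub-Gaussian tails, and the observations satisfy Assumption 2.*

*(iii) For the filter that generates these data, (4) holds for every $\gamma<-\log\rho$.*

For the predictive score, (5) holds if $\int r^\eta\,p(y|\theta)\,\mu(dy)$ grows at most exponentially in $\theta$. The Lipschitz property in (i) plays the role of the asymptotic strong Feller property in Douc, Doukhan and Moulines (2013).

Part (iii) gives a rate that does not depend on the density or the gain. Part (ii) is what estimation needs, because it makes Theorem 1 available at parameter values other than the true one.

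## 5 Estimation without an Invertibility Constraint

Let $\psi$ collect $\omega$, the matrices $B_k$, the gains, and any shape parameters. Write $a_t(\psi)$ for the stationary prediction given by Theorem 1, and $\hat a_t(\psi)$ for the prediction computed from a fixed starting state at time zero.

**Theorem 3 (Consistency).** *Let $\Psi$ be compact. For each $\psi\in\Psi$, suppose that $B_k\ge0$, that $\rho<1$, and that the model is a product of monotone models with positive Fisher information at $\bar a(\psi)$. Suppose that $f_\psi(y;a)$ and $U_\psi(a,y)$ are continuous in $(\psi,a)$, and that the growth bound in Assumption 1 holds with one function $c$ for all $\psi$. Let the data satisfy Assumption 2, with*
$$
\mathbb E\,c(y_0)^2<\infty,\qquad \mathbb E\sup_{\psi\in\Psi}|\log f_\psi(y_0;0)|<\infty .
$$
*Then $\mathcal L(\psi)=\mathbb E\log f_\psi(y_0;a_0(\psi))$ is continuous, and*
$$
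\sup_{\psi\in\Psi}\Big|\frac1T\sum_{t=0}^{T-1}\log f_\psi(y_t;\hat a_t(\psi))-\mathcal L(\psi)\Big|\to0\quad\text{a.s.}
$$
*The distance from the maximum likelihood estimator to the set $\Psi_0$ of maximizers of $\mathcal L$ tends to zero almost surely. If the data are the stationary process of Theorem 2 at $\psi_0\in\Psi$, then $\Psi_0$ consists of the parameters that almost surely give the same conditional law of $y_0$ as $\psi_0$.*

For the predictive score, monotonicity is automatic. The parameter set can then contain arbitrarily large gains together with persistence arbitrarily close to one.

## 6 Examples and Counterexamples

### 6.1 Student-$t$ location

The filter of Harvey and Luati (2014) is
$$
a_{t+1}=\omega+\varphi a_t+\kappa\,\frac{e_t}{1+e_t^2/(\nu\sigma^2)},\qquad e_t=y_t-a_t .
$$
This is (1) with a Student-$t$ density, $B_1=\varphi$, and $P=\kappa\nu\sigma^2/\{\varphi(\nu+1)\}$. For every $y_t$, the derivative of $a_{t+1}$ with respect to $a_t$ ranges over $[\varphi-\kappa,\varphi+\kappa/8]$. One-step contraction on $\mathbb R$ therefore requires $\kappa<8(1-\varphi)$, which leaves little room when $\varphi$ is near one. Monotonicity requires only $\kappa\le\varphi$.

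**Corollary 2.** *Let $0<\kappa\le\varphi<1$ and $\nu,\sigma>0$. The filter is exponentially invertible for all stationary ergodic data that satisfy (3) with Lebesgue measure. The model has a unique stationary law. Under this law, maximum likelihood over any compact subset of this region that contains the true value is strongly consistent.*

*Proof.* The score is bounded, so $c$ can be taken constant on compact parameter sets. Under the model, $\mathbb E\log(1+|y_0|)<\infty$. Hence Theorems 1 to 3 apply. Equal conditional laws force equal $(\nu,\sigma)$ and equal predictions. Subtracting the two recursions then identifies $(\omega,\varphi,\kappa)$, because $a_t$ and the scaled score are independent and nondegenerate. ∎

Corollary 1 removes the bound $\kappa\le\varphi$ from the invertibility statement if the explicit update is replaced by the implicit or the predictive-score update.

### 6.2 Other densities

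Condition T holds in each of the following cases:

- Cauchy or Student-$t$ location errors, with $r$ constant.
- Finite Gaussian mixture errors and uniform errors, with $r(y)=r_0+|y|$.
- Zero-inflated Poisson counts with log intensity $\theta$, with $r(y)=1+\log(1+y)$.

The information is positive and (5) holds in each case, so Theorems 1 and 2 apply to the predictive-score filter at every gain. Cauchy errors give a constant-variance version of the Voigt filter in Hansen and Tong (2026b).

### 6.3 The condition on the data

Some assumption on the data is unavoidable once log-concavity is given up.

**Proposition 2.** *Let $d=q=1$ and let $(f,P)$ be monotone. The filter forgets its starting value for every data sequence, every $\omega$, and every $B_1\in(0,1)$ if and only if $\log f(y;\cdot)$ is concave for every $y$.*

*Proof.* Concavity gives $0\le\partial_aU\le1$, so the recursion contracts. Otherwise $\partial_aU(a,y)>1$ at some $(a,y)$. Choose $B_1<1$ with $B_1\partial_aU(a,y)>1$, put $\omega=a-B_1U(a,y)$, and let $y_t=y$ for all $t$. The path from $a$ is constant. For small $h>0$, the first step from $a+h$ is upward, so by monotonicity this path never falls below $a+h$. ∎

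### 6.4 Likelihoods that couple several parameters

In several dimensions the Jacobian of the predictive-score update is $VP^{-1}$, and $\mathbb EV\preceq P$ still holds. Posterior covariances need not commute, however, and their products can expand.

**Proposition 3.** *For every $d\ge5$ there is an observation density with a bounded score and positive definite Fisher information, and there is $B\in(0,1)$, with the following property. For the predictive-score filter with $P=I$ and $a_{t+1}=Bm_t$, two paths with different starting values merge with probability zero. This holds for i.i.d. data with a positive density, and also for data generated by the model along one of the two paths.*

The calculation parallels the change of sign at dimension four in the Lyapunov exponent of isotropic gradient flows (Le Jan, 1985; Baxendale and Harris, 1986).

## 7 Conclusion

Tweedie's formula identifies the sensitivity of a Bayesian score update with a posterior variance. With one parameter per series, the sign of this sensitivity is enough for invertibility, given nonnegative stable dynamics, mild tail and information conditions, and stationary ergodic data with finite energy. The same structure gives stationarity of the model and, under moment conditions, consistency of maximum likelihood, with no contraction condition.

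We have not treated asymptotic normality, unit roots, negative prediction coefficients, or a predictive variance that is itself updated. We also leave open whether Proposition 3 extends to dimensions two to four.

# Appendix

## A Proofs for the monotone updates

### A.1 Proof of Lemma 1

Fix $a$ and $y$. Monotonicity means that $G(h)=\log f(y;a+h)+h^2/(2P)$ is convex. Its tangent at zero gives
$$
f(y;a+h)\ge f(y;a)\exp\{hs-h^2/(2P)\}.
$$
Integrating over $y$ with $h=\lambda P$ proves the first claim. Jensen's inequality then gives $\lambda P\,\mathbb Es\le\lambda^2P/2$ for all $\lambda$, so $\mathbb Es=0$.

Since $e^G$ is convex, $\{e^{G(h)}+e^{G(-h)}-2e^{G(0)}\}/h^2$ is nonnegative. As $h\to0$ it tends to $f(y;a)(P^{-1}\partial_aU+s^2)$. Its integral over $y$ equals $2(e^{h^2/(2P)}-1)/h^2$, which tends to $1/P$. Fatou's lemma proves the last claim. ∎

### A.2 Proof of Proposition 1

By Condition T the likelihood grows at most exponentially in the tails. Hence $f$ is positive, finite, and smooth in $a$. The posterior density is proportional to $p(y|\theta)\exp\{-\theta^2/(2P)+a\theta/P\}$, an exponential family with natural parameter $a/P$. Thus $U$ is its mean and $\partial_aU=V/P$.

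Let $a\ge r$. If the posterior has no mass above $a$, then $U\le a$. Otherwise $U$ is at most the posterior mean conditional on $\theta>a$. On $(a,\infty)$, the posterior density is $\phi_P(\theta-a-rP)$ times a nonincreasing function. With $\xi\sim N(a+rP,P)$, it follows that
$$
U(a,y)\le\mathbb E(\xi\mid\xi>a)\le\mathbb E(\xi\mid\xi>a+rP)\le a+rP+\sqrt P .
$$
For $a<r$, use $U(a,y)\le U(r,y)$. The lower bound is symmetric, and (2) follows. ∎

### A.3 Proof of Corollary 1

It suffices to treat one coordinate. The sets in part 3 of Assumption 1 are products, and the smallest $\delta$ works for all coordinates.

(i) Since $\mathbb Es=0$ and $f>0$, both $\{s\le0\}$ and $\{s\ge0\}$ have positive measure at every $a$. Positive information implies that $\{y:U(\bar a,y)<\bar a\}$ has positive measure. By continuity, this set is the increasing union, as $\delta\downarrow0$, of the sets $\{y:U(\bar a+\delta,y)<\bar a\}$. One of these therefore has positive measure. The other direction is symmetric.

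(ii) The density $g$ is bounded and upper semicontinuous, so a largest maximizer exists. The objective has strictly increasing differences in $(\theta,a)$, so the maximizer is nondecreasing in $a$. By Condition T, the objective is strictly decreasing, where finite, for $\theta\ge\max(r,a+rP)$. Together with the symmetric bound, this gives $|U|\le|a|+(1+P)r$.

Write $U(a,y)=a+\Delta(y-a)$, and let
$$
H(e)=\max_u\{\log g(u)-(e-u)^2/(2P)\}.
$$
The function $H(e)+e^2/(2P)$ is finite and convex. So $H$ is locally Lipschitz, and $H'=-\Delta/P$ almost everywhere. Since $g$ is bounded and vanishes at infinity, $H(e)\to-\infty$ as $e\to\pm\infty$. Hence, for some $\delta>0$, both $\{\Delta\le-\delta\}$ and $\{\Delta\ge\delta\}$ have positive measure. This gives part 3. ∎

## B Proof of Theorem 1

### B.1 Invariant boxes

The map $F(\cdot,y)$ is nondecreasing. Fix $\beta\in(\rho,1)$ and put $v=\sum_{j\ge0}\beta^{-j}\mathbf B^j\mathbf 1$, so that $v\ge\mathbf 1$ and $\mathbf Bv=\beta(v-\mathbf 1)$. We use the norm $\|x\|=\max_i|x_i|/v_i$, whose balls are the order intervals $K_R=[-Rv,Rv]$. With $\bar c(y)=c(y)+\max_i|\omega_i|$, the growth bound gives
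$$
\|F(x,y)\|\le\beta\|x\|+\bar c(y).\tag{B.1}
$$
Define
$$
R_t=1+\sum_{j\ge0}\beta^j\,\bar c(y_{t-1-j}).
$$
By the logarithmic moment, $R_t$ is finite and $t^{-1}\log R_t\to0$ almost surely. By (B.1), $F(\cdot,y_t)$ maps $K_{R_t}$ into $K_{R_{t+1}}$. Also, for bounded $K$ there is a constant $t_0$ such that $\Phi_{0,t}(K)\subset K_{R_t}$ for all $t\ge t_0$.

Let $I_{s,t}=[\Phi_{s,t}(-R_sv),\Phi_{s,t}(R_sv)]$, with diameter $D_{s,t}$. This interval contains $\Phi_{s,t}(K_{R_s})$, and $I_{s-1,t}\subset I_{s,t}$. Put
$$
\gamma^*=\liminf_{t\to\infty}\,(-t^{-1}\log D_{0,t}).
$$
Since $D_{0,t}\le D_{1,t}$, shifting the data by one period cannot increase $\gamma^*$. By stationarity it leaves $\gamma^*$ unchanged almost surely, so $\gamma^*$ is constant by ergodicity. We will show that $\gamma^*>0$ with positive probability.

We use (3) in the following form.

(FE) *Let $J$ be finite, and let $\mathcal E$ be an event of positive probability determined by $(y_t)_{t\notin J}$. If $\mu(C_t)>0$ for $t\in J$, then $\mathcal E\cap\{y_t\in C_t\text{ for all }t\in J\}$ has positive probability.*

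This follows by applying (3) at one date after another.

### B.2 Two opposite blocks

Choose $A$ with $\Pr(R_0\le A-1)>0$, and let $\bar x=(\bar a,\dots,\bar a)$. We construct integers $n,M$ and product sets $W_-,W_+\subset\mathcal Y^n$ of positive measure with the following properties:

- Every block of observations in $W_-$ maps $K_A$ into $\{x\le\bar x\}$.
- Every block in $W_+$ maps $K_A$ into $\{x\ge\bar x\}$.
- All observations in these blocks satisfy $\bar c\le M$.

Let $z_k=\bar x+\mathbf B^k(Av-\bar x)$. This is the path of the prediction step alone, started from $Av$. Let $C_k=\{y:U(a(z_k),y)\le a(z_k)\}$, which has positive measure. If $x\le z_k$ and $y\in C_k$, then $F(x,y)\le z_{k+1}$.

Choose $\delta'>0$ so that $x\le\bar x+\delta'\mathbf 1$ implies $a(x)\le\bar a+\delta\mathbf 1$. For large $n_0$ we have $z_{n_0}\le\bar x+\delta'\mathbf 1$. After observations from $C_0,\dots,C_{n_0-1}$, append $q$ observations from $\{y:U(\bar a+\delta\mathbf 1,y)\le\bar a\}$. Each of them yields an update that is at most $\bar a$ and preserves the bound $x\le\bar x+\delta'\mathbf 1$. After all $q$ of them, $x\le\bar x$.

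This defines $W_-$ with $n=n_0+q$, and $W_+$ is symmetric, with a common $n_0$. Finally, intersect each of the finitely many factors with $\{\bar c\le M\}$, taking $M$ large enough that all keep positive measure.

### B.3 Hiding the blocks

The radius $R_t$ depends on the past, whereas we want to reveal the data backward. We therefore first reveal enough to bound all radii.

Choose $N>n$ with $M\beta^{N-n}/(1-\beta)\le1$. Let $b_j=(y_{jN},\dots,y_{jN+n-1})$, and call block $j$ *hidden* if $b_j\in W_-\cup W_+$. Replace the observations in hidden blocks by a dummy symbol, and let $\mathcal H$ be the $\sigma$-field generated by the resulting two-sided sequence.

Define $\tilde R_t$ in the same way as $R_t$, but with $\bar c(y_u)$ replaced by $M$ at hidden dates. Then $\tilde R_t$ is $\mathcal H$-measurable, and $F(\cdot,y_t)$ maps $K_{\tilde R_t}$ into $K_{\tilde R_{t+1}}$. Moreover,
$$
R_t\le\tilde R_t\le R_t+M/(1-\beta),\qquad \tilde R_{jN}\le R_{jN}+1 .
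$$
Call block $j$ *good* if it is hidden and $\tilde R_{jN}\le A$. This event belongs to $\mathcal H$. It contains $\{R_{jN}\le A-1,\ b_j\in W_-\}$, so it has positive probability by (FE).

Let $\mathcal G_j=\mathcal H\vee\sigma(b_k:k\ge j)$. These $\sigma$-fields grow as $j$ decreases, and all $y_u$ with $u\ge jN$ are $\mathcal G_j$-measurable. Put
$$
\varepsilon_j=1\{j\text{ is good}\}\,\min\big\{\tfrac12,\ \Pr(b_j\in W_-|\mathcal G_{j+1}),\ \Pr(b_j\in W_+|\mathcal G_{j+1})\big\}.
$$

We claim that $\varepsilon_j>0$ almost surely when $j$ is good. Let $\mathcal E$ be the event that $j$ is good and $\Pr(b_j\in W_-|\mathcal G_{j+1})=0$. When block $j$ is hidden, the variables generating $\mathcal G_{j+1}$ depend only on observations outside that block. Hence $\mathcal E=\mathcal E'\cap\{j\text{ is hidden}\}$ for an event $\mathcal E'$ determined by those observations. Now
$$
\Pr(\mathcal E',\,b_j\in W_-)=\Pr(\mathcal E,\,b_j\in W_-)=0,
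$$
so (FE) gives $\Pr(\mathcal E')=0$. The same argument applies to $W_+$, which proves the claim.

The sequence $(\varepsilon_j)$ is stationary and bounded, with positive mean. By the ergodic theorem, $J^{-1}\sum_{j=0}^{J-1}\varepsilon_j$ converges almost surely to a limit $\bar\varepsilon$ with $\Pr(\bar\varepsilon>0)>0$.

### B.4 Exponential decay

Fix $t\ge N$ and let $J=\lfloor t/N\rfloor$. Fix a coordinate $i$ and a threshold $z\in\mathbb R$. For $0\le j\le J$, define
$$
S_j=\big\{\Phi_{jN,t}(-\tilde R_{jN}v)_i\le z<\Phi_{jN,t}(\tilde R_{jN}v)_i\big\}\in\mathcal G_j .
$$
Invariance of the boxes gives $S_j\subset S_{j+1}$ and $S_J\subset\{|z|\le\tilde R_tv_i\}$.

For $j<J$, the variable $\zeta=\Phi_{jN+n,t}(\bar x)_i$ is $\mathcal G_{j+1}$-measurable. Suppose that block $j$ is good.

- If $\zeta\le z$ and $b_j\in W_-$, the upper path ends at or below $z$, so $S_j$ fails.
- If $\zeta>z$ and $b_j\in W_+$, the lower path ends above $z$, so $S_j$ fails.

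Consequently,
$$
\Pr(S_j|\mathcal G_{j+1})\le(1-\varepsilon_j)\,1_{S_{j+1}} .
$$
The variables $\varepsilon_j,\dots,\varepsilon_{J-1}$ are $\mathcal G_{j+1}$-measurable. So $Z_j=1_{S_j}\exp(\sum_{k=j}^{J-1}\varepsilon_k)$ satisfies $\mathbb E(Z_j|\mathcal G_{j+1})\le Z_{j+1}$. Iterating gives
$$
\mathbb E(Z_0|\mathcal H)\le1\{|z|\le\tilde R_tv_i\}.
$$
Divide by $\tilde R_tv_i$, take expectations, integrate over $z$, and sum over $i$. Since $R_0\le\tilde R_0$, we obtain
$$
\mathbb E\Big[\tilde R_t^{-1}D_{0,t}\exp\Big(\sum_{k=0}^{J-1}\varepsilon_k\Big)\Big]\le2dq .
$$
By Markov's inequality and the Borel–Cantelli lemma, the variable in brackets is at most $t^2$ for all large $t$. As $t^{-1}\log\tilde R_t\to0$, it follows that $\gamma^*\ge\bar\varepsilon/N$ almost surely. The constant $\gamma^*$ is therefore positive.

### B.5 The stationary solution

The diameter $D_{s,t}$ decreases as $s\to-\infty$ and has the law of $D_{0,t-s}$. It therefore tends to zero almost surely. Let $x_t$ be the single point of $\bigcap_sI_{s,t}$. It is a fixed function of the past observations, namely $\lim_{s\to-\infty}\Phi_{s,t}(0)$, so it is stationary and ergodic.

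By monotonicity, $F(x_t,y_t)\in I_{s,t+1}$ for every $s\le t$. Hence $F(x_t,y_t)=x_{t+1}$, without any appeal to continuity.

For bounded $K$ and $t\ge t_0$, both $x_t$ and $\Phi_{0,t}(K)$ lie in $I_{t_0,t}$. This proves (4) for every $\gamma<\gamma^*$. If $x_t'$ is another jointly stationary solution, then $x_t'-x_t$ is stationary and tends to zero, so it vanishes. ∎

## C Proof of Theorem 2

We keep the notation of Appendix B, take $c=\max_ic_i$, and may assume $\eta\le1$. Assumption 1 holds by Corollary 1.

### C.1 Moments and existence

We have $x_{t+1}-\bar x=\mathbf B(x_t-\bar x)+\xi_t$, where $\xi_t$ has first block $m_t-a_t$ and is zero elsewhere. Given the past, the coordinates of $m_t-a_t$ are independent. Lemma 1 and iterated expectations give a constant $C_1$ such that
$$
\mathbb E_x\exp\big[\lambda'\{x_t-\bar x-\mathbf B^t(x-\bar x)\}\big]\le\exp(C_1\lambda'\lambda)\tag{C.1}
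$$
for all $x$, $t$, and $\lambda$. So the laws of $x_t$ are tight. The chain is Feller, by continuity of $U$ and $f$ and Scheffé's lemma. It therefore has a stationary law.

Letting $t\to\infty$ in (C.1) shows that every stationary law is sub-Gaussian. By (5), $\mathbb E\,\bar c(y_t)^\eta$ is bounded in $t$ under each $Q_x$ and is finite under each stationary law.

### C.2 The Lipschitz bound

Let $J_t(x)$ be the Jacobian of $\Phi_{0,t}$ at $x$. Then $J_{t+1}=\Gamma_t\mathbf BJ_t$, where $\Gamma_t$ is diagonal with entries $\partial_aU_i(a_t^i,y_t^i)$ in the first block and ones elsewhere. All these matrices are nonnegative. Under $Q_x$, Lemma 1 bounds the conditional mean of $\Gamma_t$ by the identity. Hence
$$
\mathbb E_xJ_t(x)\le\mathbf B^t .\tag{C.2}
$$

Let $L_t(x)=\prod_{u=0}^{t-1}f(y_u;a(\Phi_{0,u}(x)))$ be the density of the first $t$ observations. With $s_u$ the vector of scores at date $u$,
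$$
\nabla\log L_t(x)=\sum_{u=0}^{t-1}s_u'\,[B_1\cdots B_q]\,J_u(x).
$$
Given the past, $J_u$ is known and $\mathbb E|s_u^i|\le P_i^{-1/2}$ by Lemma 1. By (C.2), the integral of $|\nabla L_t(x)|$ over the observations is bounded uniformly in $t$ and $x$. Integrating along a segment and letting $t\to\infty$ gives
$$
\sup_{\mathcal E}|Q_x(\mathcal E)-Q_{x'}(\mathcal E)|\le C_2\|x-x'\|.\tag{C.3}
$$

### C.3 Absolute continuity

Fix $x$ and $x'$. Draw the data from $Q_x$, and put $x_t=\Phi_{0,t}(x)$, $x_t'=\Phi_{0,t}(x')$, and $\mathcal F_t=\sigma(y_0,\dots,y_{t-1})$. We first show that
$$
\liminf_{t\to\infty}\|x_t-x_t'\|=0\quad\text{a.s.}\tag{C.4}
$$

By (B.1) and Section C.1, $\mathbb E\max(\|x_t\|,\|x_t'\|)^\eta$ is bounded. By Fatou's lemma there is almost surely an integer $A$ such that both paths lie in $K_A$ at infinitely many common dates.

Fix $A$ and $\epsilon>0$. Apply Theorem 1 to i.i.d. data with density proportional to $f(y;0)/\{1+c(y)\}$. This yields an integer $n$ and a set $W\subset\mathcal Y^n$ of positive measure whose blocks map $K_A$ to sets of diameter less than $\epsilon$. The probability under $Q_z$ that the first $n$ observations lie in $W$ is positive and continuous in $z$. It is therefore at least some $\pi_0>0$ on $K_A$.

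Let $\mathcal E_t$ be the event that $\|x_u-x_u'\|<\epsilon$ for some $u\ge t$. Then $Q_x(\mathcal E_t|\mathcal F_t)\ge\pi_0$ whenever both paths are in $K_A$ at time $t$. The events $\mathcal E_t$ decrease to an event $\mathcal E_\infty$, and martingale convergence gives $Q_x(\mathcal E_t|\mathcal F_t)\to1_{\mathcal E_\infty}$. Thus $\mathcal E_\infty$ occurs almost surely on the event of infinitely many visits. This proves (C.4).

Now suppose that $Q_{x'}(\mathcal N)=0$. The two laws are equivalent on each $\mathcal F_t$, because $f>0$. Hence, $Q_x$-almost surely, the section of $\mathcal N$ at $(y_0,\dots,y_{t-1})$ is a $Q_{x_t'}$-null set. By (C.3),
$$
Q_x(\mathcal N|\mathcal F_t)\le C_2\|x_t-x_t'\|.
$$
The left side converges to $1_{\mathcal N}$, so (C.4) gives $Q_x(\mathcal N)=0$. This proves (i).

### C.4 Finite energy and uniqueness

Take a two-sided stationary version of the model. Let $\mathcal E$ be determined by $(y_t)_{t\ne0}$, with $\Pr(\mathcal E)>0$. Given $x_0$ and the earlier observations, let $\mathcal E^+$ be the corresponding section of $\mathcal E$, which is a set of sequences $(y_1,y_2,\dots)$. The conditional probability of $\mathcal E\cap\{y_0\in C\}$ is
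$$
\int_Cf(y;a_0)\,Q_{F(x_0,y)}(\mathcal E^+)\,\mu(dy).
$$
By (i), $Q_z(\mathcal E^+)$ is either zero for all $z$ or positive for all $z$. The second case has positive probability, since $\Pr(\mathcal E)>0$. So $\Pr(\mathcal E,\,y_0\in C)>0$ whenever $\mu(C)>0$, which is (3).

Every stationary law is a mixture of ergodic ones. Under each ergodic law, Assumption 2 holds, so $x_t$ is the function of past observations found in Section B.5. By (i), any two ergodic laws induce equivalent laws for $(y_t)_{t\ge0}$, and equivalent ergodic laws are equal. This proves (ii).

### C.5 The rate

By (i), the stationary law of $(y_t)_{t\ge0}$ is equivalent to $Q_0$, so we may work under $Q_0$. Fix $A$. For $\tau\in[-1,1]$, let $\Lambda_t(\tau)=L_t(\tau Av)/L_t(0)$.

The growth bound gives
$$
|s^i(a,y)|\le\{2|a^i|+c(y)\}/P_i .\tag{C.5}
$$
On the boxes containing the paths from $K_A$, this bound is $e^{o(t)}$ almost surely. By Theorem 1, these paths merge exponentially fast. The mean value theorem therefore gives $\sup_{t,\tau}|\log\Lambda_t(\tau)|<\infty$ almost surely.

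A change of measure in (C.2) gives
$$
\mathbb E_0\int_{-1}^1\Lambda_t(\tau)\,J_t(\tau Av)\,v\,d\tau\le2\mathbf B^tv\le2\beta^tv .
$$
By the Borel–Cantelli lemma, the integral is $O(t^2\beta^t)$ almost surely. Since $\Lambda_t$ is bounded away from zero, the same order holds for
$$
\Phi_{0,t}(Av)-\Phi_{0,t}(-Av)=A\int_{-1}^1J_t(\tau Av)\,v\,d\tau .
$$
For large $A$, the box $K_A$ contains both $K$ and $x_0$. As $\beta\in(\rho,1)$ was arbitrary, (iii) follows. ∎

## D Proof of Theorem 3

Fix $\psi$, and choose $\beta$ and $v$ as in Section B.1. Since $\mathbf Bv=\beta v-\beta\mathbf 1$, inequality (B.1) holds for all parameters in a neighborhood of $\psi$, with a common function $\bar c$. These parameters then share the radii $R_t$, and $\mathbb ER_t^2<\infty$. Their stationary states lie in $K_{R_t}$. So do their computed states, for $t\ge t_0$.

Write $\ell_t(\psi)=\log f_\psi(y_t;a_t(\psi))$. For $n\ge1$ and small $h\ge0$, let
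$$
Z_t(n,h)=\sup\Big|\log f_{\psi'}\big(y_t;a_{\psi'}(\Phi^{\psi'}_{t-n,t}(x))\big)-\ell_t(\psi)\Big|,
$$
where the supremum is over $x\in K_{R_{t-n}}$ and $\psi'\in\Psi$ with $\|\psi'-\psi\|\le h$. This sequence is stationary and ergodic. By (C.5), it is bounded by the integrable variable
$$
2\sup_{\psi'}|\log f_{\psi'}(y_t;0)|+C\{R_t^2+c(y_t)^2\}.
$$

Continuity and compactness give $Z_t(n,h)\to Z_t(n,0)$ as $h\downarrow0$. Section B.5 gives $Z_t(n,0)\to0$ almost surely as $n\to\infty$. By dominated convergence, for any $\epsilon>0$ we can choose $n$ and $h>0$ with $\mathbb EZ_0(n,h)<\epsilon$.

For $\|\psi'-\psi\|\le h$, the variable $Z_t(n,h)$ bounds $|\ell_t(\psi')-\ell_t(\psi)|$. Thus $|\mathcal L(\psi')-\mathcal L(\psi)|<\epsilon$, and $\mathcal L$ is continuous. For $t\ge t_0+n$, it also bounds $|\log f_{\psi'}(y_t;\hat a_t(\psi'))-\ell_t(\psi)|$. The finitely many earlier terms are bounded in $\psi'$.

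By the ergodic theorem, the limit superior of the uniform error on this neighborhood is at most $2\epsilon$. A finite cover of $\Psi$ proves uniform convergence, and convergence of the maximizers to $\Psi_0$ follows.

Under correct specification, $a_0(\psi)$ is a function of the past observations. Hence $\mathcal L(\psi_0)-\mathcal L(\psi)$ is the expected Kullback–Leibler divergence between the two conditional laws of $y_0$. This gives the description of $\Psi_0$. ∎

## E Proof of Proposition 3

Let $y=(u,z)\in S^{d-1}\times[0,2\pi)$, let $\mu$ be the uniform probability measure, and put
$$
p(y|\theta)=1+\tfrac12\cos(z-k\,u'\theta),
$$
where $k$ will be large. The score is bounded, and the Fisher information is a positive multiple of $I$.

With $\epsilon=\tfrac12e^{-k^2/2}$ and $e=z-k\,u'a$, the predictive density is $f=1+\epsilon\cos e$. Therefore
$$
U(a,y)=a+k\,u\,\chi(e),\qquad \chi(e)=\frac{\epsilon\sin e}{1+\epsilon\cos e},
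$$
and the Jacobian of the update is $I+h\,uu'$, where $h=-k^2\chi'(e)$.

Evaluate $e$ along the first path. Given the past, $u$ is uniform and $e$ (modulo $2\pi$) is independent of $u$. If the data are i.i.d. from $\mu$, then $e$ is uniform. If they are generated along the first path, its density is proportional to $1+\epsilon\cos e$. In both cases, as $k\to\infty$,
$$
\sup|h|=O(k^2\epsilon),\qquad \mathbb Eh=O(k^2\epsilon^2),\qquad \mathbb Eh^2=\tfrac12k^4\epsilon^2\{1+o(1)\}.
$$

Let $|\cdot|_2$ be the Euclidean norm. For a unit vector $w$, put $b=(u'w)^2$. Then $\mathbb Eb=1/d$, $\mathbb Eb^2=3/\{d(d+2)\}$, and
$$
\log|(I+huu')w|_2=\tfrac12\log\{1+(2h+h^2)b\}=hb+h^2(\tfrac12b-b^2)+O(|h|^3).
$$
The expectation $\lambda$ of this expression does not depend on $w$, and
$$
\lambda=k^4\epsilon^2\Big\{\frac{d-4}{4d(d+2)}+o(1)\Big\}.
$$
For $d\ge5$, fix $k$ so large that $\sup|h|\le\tfrac12$ and $\lambda>0$ for both types of data. Then choose $B<1$ with $\lambda+\log B>0$ for both.

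Let $\Delta_t$ be the difference between the two paths. Every Jacobian is symmetric with eigenvalues in $[\tfrac12,\tfrac32]$. So $\Delta_t\ne0$ for all $t$, and the increments of $\log|\Delta_t|_2$ are bounded. The update has bounded second derivatives, so
$$
\Delta_{t+1}=B(I+h_tu_tu_t')\Delta_t+O(|\Delta_t|_2^2).
$$
On the event that $\Delta_t\to0$, the conditional means of the increments therefore converge to $\lambda+\log B>0$. The strong law for bounded martingale differences then gives $\log|\Delta_t|_2\to+\infty$ almost surely on that event. The event must therefore have probability zero. ∎
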